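\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,hyperref,fullpage}
\usepackage[noend,ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\eps}{\varepsilon}
\newcommand{\ellt}{\tilde{\ell}}
\newcommand{\REAL}{\mathbb{R}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\net}{\mathrm{net}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Sharp Time--Approximation Trade-off\\ for Relaxed Imbalanced Point Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Denisov, Feldman, Dolev and Segal fit $k$ centers to $n$ imbalanced points in $\REAL^d$ by minimizing a \emph{relaxed loss}, which divides the sum of distances in each cluster by the squared logarithm of its size. They give a $2\log^2(n+1)$-approximation.
We determine how far this factor can be improved for fixed $k$, assuming the randomized Exponential Time Hypothesis.
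For $k\geq3$, no polynomial-time algorithm improves it by more than $O((\log\log n)^2)$, and an improvement of this order is possible in quasi-polynomial time.
For every $k\geq2$, the best factor attainable in time $2^{O(n^\gamma)}$ is $(2/9+o(1))/\gamma^2$ as $\gamma\to0$; the upper and lower bounds agree in the leading constant.
\end{abstract}

\section{Introduction}
When one cluster is much larger than another, $k$-median and $k$-means may split the large cluster and overlook the small one. A remedy proposed in~\cite{source} is to give the points of a cluster of size $t$ the weight $1/\log^2(t+1)$. All weights then lie within a factor of $\log^2(n+1)$ of each other, so ignoring them gives an $O(\log^2n)$-approximation. We ask how much an algorithm can gain by taking the weights into account, and at what cost in running time.

\textbf{Previous work.}
Lemma~1 of~\cite{source} obtains the factor $2\log^2(n+1)$ in $O(n^{k+1}dk)$ time by trying all $k$-subsets of the input, and its authors expect that considerable improvement is possible. We know of no published $o(\log^2n)$-approximation for this loss, and of no published hardness result. For ordinary $k$-median with fixed $k$, a $(1+\eps)$-approximation takes linear time~\cite{KSS}.

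The closest lower bounds concern halfspaces. It is NP-hard to find a halfspace that classifies a $1/2+\eps$ fraction of given examples correctly, even if some halfspace is correct on a $1-\eps$ fraction~\cite{FGKP,GR}. Diakonikolas, Kane and Manurangsi~\cite{DKM} use almost-linear PCPs to prove nearly tight time bounds for halfspaces with a margin. Our reduction for two centers builds on these works. Our reduction for three centers borrows from Blum and Rivest~\cite{BR} the encoding of set splitting by two halfspaces. Searching for a center in the span of a few input points is also a known technique; see, e.g.,~\cite{BHI}.

\textbf{Novelty.}
We show that the difficulty of the relaxed loss lies in keeping expensive points out of small clusters, and we measure this difficulty from both sides. Up to logarithmic factors in the exponent, time $2^{m^{2/3}}$ suffices to keep such points out of all clusters of size at most $m$. For larger clusters, about half of their cost can be kept out in polynomial time. Our lower bound shows that the resulting trade-off is optimal to leading order.

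\subsection{Paper structure}
Section~\ref{sec:obj} defines the loss, and Section~\ref{sec:mot} explains informally where the constant $2/9$ comes from. Section~\ref{sec:res} states the results. Sections~\ref{sec:con} and~\ref{sec:fut} conclude and list what remains open.

The proofs are in the appendix. Section~\ref{sec:alg} presents the algorithms and Section~\ref{sec:ana} analyzes them. Section~\ref{sec:anchor} describes a construction shared by the lower bounds, which are proved in Sections~\ref{sec:two} and~\ref{sec:three}.

\subsection{Objective function}\label{sec:obj}
\textbf{Notations.}
Norms are Euclidean, $\log$ has base $2$, and $[t]:=\{1,\dots,t\}$. We write
\[ g(t):=\frac1{\log^2(t+1)}. \]
The integer $k$ is fixed. Inputs have rational coordinates, and our running times omit a factor polynomial in $d$ and the bit length.

\begin{definition}[Relaxed loss~\cite{source}]
Let $P\subset\REAL^d$ be a set of $n$ points. A \emph{solution} is a set $C\subset\REAL^d$ of at most $k$ centers, together with a partition $\{P_c\}_{c\in C}$ that assigns each point of $P$ to a nearest center. Its \emph{relaxed loss} is
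\[ \ellt(P,C):=\sum_{c\in C}g(|P_c|)\sum_{x\in P_c}\|x-c\|, \]
where empty clusters contribute zero. Its \emph{total distance} is $\sum_{c\in C}\sum_{x\in P_c}\|x-c\|$.
\end{definition}
The total distance lies between $\ellt(P,C)$ and $\ellt(P,C)/g(n)$. Asking for exactly $k$ centers changes nothing, since extra centers can be placed far away. We let a solution choose how to break ties, but the lower bounds hold for every tie-breaking rule.

\subsection{Motivation}\label{sec:mot}
Consider a cluster of about $n$ points, a cluster of $m$ points, and $s<m$ further points in dimension about $s$. Suppose these $s$ points are at distance about $1$ from both centers and account for most of the total distance. Each of them costs $(\log n/\log m)^2$ times more in the small cluster than in the large one, so we would like to move the small center away from all of them.

We can afford a move of length $\eta\approx s/m$. In a random direction, it changes a squared distance by about $\eta^2\pm\eta/\sqrt s$. If $m\ll s^{3/2}$, the first term dominates and all $s$ points leave the small cluster. If $m\gg s^{3/2}$, the second term dominates and only half of them leave. Doing better then requires solving a noisy linear system, which takes time about $2^s$. Taking $s=n^\gamma$ suggests the factor
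\[ \frac12\left(\frac{\log n}{\log s^{3/2}}\right)^2=\frac2{9\gamma^2}. \]

\section{Theoretical results}\label{sec:res}
\begin{definition}[$\alpha$-approximation]
Let $\opt$ be the minimum relaxed loss of a solution for $P$. An \emph{$\alpha$-approximation} is a solution whose loss is at most $\alpha\cdot\opt$.
\end{definition}
The minimum exists because there are finitely many partitions, the centers consistent with each form a closed set, and the center of a nonempty cluster can be confined to a bounded region.

The Exponential Time Hypothesis (ETH) implies that 3SAT formulas with $N$ clauses cannot be decided in time $2^{o(N)}$~\cite{IPZ}. Our reductions are deterministic, so they also apply to randomized algorithms under the randomized ETH.

\subsection{Main results}
The first theorem gives the algorithm. It is proved in Section~\ref{sec:ana}.

\begin{theorem}\label{th:upper}
There is a randomized algorithm that, given $P$ and $m\in[n]$, runs in time $2^{O_k(m^{2/3}\log^3n)}$ and returns, with probability at least $9/10$, an $\alpha$-approximation for
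\[ \alpha=\tfrac12R^2+O(k^2R),\qquad\text{where } R:=\frac{\log(n+1)}{\log(m+1)}. \]
\end{theorem}

The next two theorems are the lower bounds, proved in Sections~\ref{sec:two} and~\ref{sec:three}. Both hold for inputs with $d\leq n$ and coordinates of $O(\log n)$ bits.

\begin{theorem}\label{th:two}
Fix $k\geq2$, $\gamma\in(0,2/3)$ and $\alpha<\frac2{9\gamma^2}+\frac12$. Under ETH, no algorithm computes an $\alpha$-approximation in time $2^{O(n^\gamma)}$. Moreover, approximation within any constant factor is NP-hard.
\end{theorem}

\begin{theorem}\label{th:three}
There is an absolute constant $c_0>0$ such that the following holds for all fixed $k\geq3$ and $\beta\geq1$. Under ETH, no algorithm computes a
$c_0\big(\frac{\log n}{\beta\log\log n}\big)^2$-approximation in time $2^{O(\log^\beta n)}$.
\end{theorem}

The case $\beta=1$ covers polynomial time. To compare the bounds, apply Theorem~\ref{th:upper} with $m=\lceil(n^\gamma/\log^3n)^{3/2}\rceil$ and with $m=\lceil(\log n)^{3(\beta-3)/2}\rceil$.

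\begin{corollary}
Under the randomized ETH, the best approximation factor of a randomized algorithm is
\begin{align*}
&\frac2{9\gamma^2}+O\!\left(\frac{k^2}\gamma\right) &&\text{in time }2^{O(n^\gamma)}, &&\text{for fixed }k\geq2,\ \gamma\in(0,2/3);\\
&\Theta\!\left(\Big(\frac{\log n}{\beta\log\log n}\Big)^2\right) &&\text{in time }2^{O(\log^\beta n)}, &&\text{for fixed }k\geq3,\ \beta\geq4.
\end{align*}
\end{corollary}

\section{Conclusion}\label{sec:con}
Under ETH, the exhaustive search of~\cite{source} is within a factor of $O((\log\log n)^2)$ of the best polynomial-time algorithm, already for three centers. Large constant factors are nevertheless attainable in subexponential time. For fixed $k\geq2$, the time that is necessary and sufficient for the factor $\alpha$ is $2^{n^{\gamma}}$ with $\gamma=(\sqrt2/3+o(1))/\sqrt\alpha$ as $\alpha\to\infty$.

\section{Future work and limitations}\label{sec:fut}
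For strictly polynomial time, a gap of order $(\log\log n)^2$ remains. We have not proved Theorem~\ref{th:three} for $k=2$, and we do not know whether the lower-order term $O(k^2/\gamma)$ is needed.

The hard instances have growing dimension. This is unavoidable, since Lemma~\ref{l:low} gives a constant factor in polynomial time for fixed $k$ and $d$. Our algorithm serves to establish the trade-off and is not meant for practical use.

\appendix
\section{Algorithms}\label{sec:alg}
Assume $n>k$, since otherwise $\opt=0$. Put
\[ L:=\log(n+1),\qquad D:=\lceil1600\,m^{2/3}L^2\rceil,\qquad \rho(t):=\frac1{t\,g(t)}. \]
The function $\rho$ takes values in $[1,2]$ on $[1,4]$ and decreases on $[4,\infty)$. Hence
\begin{equation}\label{eq:rho}
1/t\leq\rho(t)\leq2\quad\text{and}\quad\rho(t')\leq2\rho(t)\qquad\text{for }t'\geq t\geq1.
\end{equation}

\subsection{Choosing a direction}
Given weighted vectors $a_x$, Algorithm~\ref{alg:dir} finds a direction whose inner products with most of them are comparable to, or larger than, those of a fixed unknown direction. Its potential is a weighted form of the semidefinite relaxation for products of linear forms, which is also rounded by a Gaussian in~\cite{YP}.

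\begin{algorithm}[ht]
\caption{\textsc{Direction}; see Lemma~\ref{l:dir}}\label{alg:dir}
\KwIn{Vectors $a_x$ in a Euclidean space of dimension $d'\geq1$, and weights $w_x>0$.}
\KwOut{A random unit vector $v$ in this space.}
Discard the zero vectors. If none remain, return any unit vector.\\
Scale each $a_x$ to length $1$ and the weights to sum $1$. Set $S:=I/d'$.\\
\While{true}{
$M:=\tr(S)\sum_xw_x\,a_xa_x^T/(a_x^TSa_x)$\\
Find a unit vector $y$ with $y^TMy\geq\frac34\lambda_{\max}(M)$.\\
If $y^TMy\leq3$, leave the loop. Otherwise, set $S:=S+yy^T/d'$.
}
\Return $G/\|G\|$, where $G$ is a centered Gaussian vector with covariance $S/\tr(S)$.
\end{algorithm}

\subsection{Approximation}
Algorithm~\ref{alg:lift} handles the case $d\geq3D+k$. It guesses the projection of each optimal center on a low-dimensional flat and then lifts the center off that flat. For a flat $V$ spanned by input points and $q\in V$, let $\net(V,q)\subset V$ be a grid that comes within $1/(2n)$ of every point of $V$ at distance at most $2$ from $q$. Since $\dim V<n$, it can be taken of size $n^{O(\dim V)}$.

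\begin{algorithm}[ht]
\caption{\textsc{Lift}; see Theorem~\ref{th:upper}}\label{alg:lift}
\KwIn{$P$, $k$ and $m$, where $d\geq3D+k$ and $P$ is scaled so that $1/2\leq\opt\leq1$.}
\KwOut{A solution for $P$.}
\For{all $k'\in[k]$, $m_1,\dots,m_{k'}\in[n]$, $q_1,\dots,q_{k'}\in P$, and $Y_1,\dots,Y_{k'}\subseteq P$ of size at most $2D$}{
Let $\rho_j:=\rho(m_j)$, and let $U$ be the affine hull of $q_1,\dots,q_{k'}$.\\
For $x\in P$, set $a_x:=x-\mathrm{proj}_U(x)$ and $w_x:=\min_j(\|x-q_j\|+\rho_j)$.\\
Obtain $v$ by running \textsc{Direction} on $(a_x,w_x)_{x\in P}$ in the space orthogonal to $U$.\\
\For{$j\in[k']$}{
\eIf{$m_j\leq2m$}{
Let $V_j$ be the affine hull of $\{q_j\}\cup Y_j$, and draw a uniform unit vector $\nu_j$ orthogonal to it.\\
$Z_j:=\net(V_j,q_j)+2\rho_j\nu_j$
}{
$Z_j:=\net(U,q_j)+\{2R\rho_jv,\,-2R\rho_jv\}$
}}
Evaluate every nonempty set of centers formed by picking at most one point from each $Z_j$.
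}
\Return the best solution evaluated.
\end{algorithm}

\subsection{Finite precision}
The algorithms are written with real numbers, but polynomially many bits suffice. Projections on flats spanned by rational points are computed exactly, and Algorithm~\ref{alg:dir} needs only an approximate eigenvector. Rounding the weights $w_x$ up by a factor of at most $2$ affects only the constant in $O(k^2R)$. Finally, the analysis allows an error of $1/n$ in each center. The nets use half of it, which leaves the other half for rounding the lifts.

\section{Analysis of the approximation}\label{sec:ana}
Let $\Phi$ be the smallest total distance of a solution with centers in $P$; it is found by trying all $k$-subsets. Moving each center to its nearest input point at most doubles every distance, so $g(n)\Phi/2\leq\opt\leq\Phi$. By trying all powers of two in the corresponding range as scale factors, we may assume $1/2\leq\opt\leq1$.

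Fix an optimal solution with nonempty clusters $P_1,\dots,P_{k'}$ and centers $c_1,\dots,c_{k'}$. Write $m_i:=|P_i|$, $\rho_i:=\rho(m_i)$ and $r_x:=\min_i\|x-c_i\|$. Then
\begin{equation}\label{eq:basic}
\sum_{x\in P_i}r_x\leq m_i\rho_i\qquad\text{and}\qquad W:=\sum_{x\in P}r_x\leq L^2\opt\leq L^2.
\end{equation}
In particular, we can fix $q_i\in P_i$ with $\|q_i-c_i\|\leq\rho_i$. Call the index $i$ \emph{small} if $m_i\leq2m$, and \emph{large} otherwise.

\subsection{Low dimension}
We use the following result~\cite{BPR}. Given $t$ rational polynomials of degree at most $2$ in $r$ variables, one can list all their realizable sign vectors, each with a real algebraic point realizing it, in time $t^{r+1}2^{O(r)}$ times a polynomial in the bit length.

\begin{lemma}\label{l:low}
A $3$-approximation can be computed in time $n^{O(kd)}$.
\end{lemma}
\begin{proof}
Take as variables the coordinates of $k$ centers $z_1,\dots,z_k$. Apply the cited result to the polynomials $\|x-z_i\|^2-\|x-z_j\|^2$ and $\|x-z_i\|^2-(t/n)^2$, for $x\in P$, $i,j\in[k]$ and $t\in[\lceil nL^2\rceil]$. A sign vector determines the nearest centers of each point. It also determines the distance to them rounded up to the next threshold $t/n$, which we take to be infinite if there is no such threshold.

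For each sign vector and each of the $n^{O(k)}$ lists of cluster sizes, find the nearest-center assignment of least rounded loss by a minimum-cost flow computation. The sign vector of the optimal solution gives rounded loss at most $\opt+n\cdot(1/n)\leq3\,\opt$.\qed
\end{proof}

From now on, $d\geq3D+k$.

\subsection{Exposed points}
Given replacements $z_j$ for the centers $c_j$, say that $x\in P$ is \emph{exposed} to $z_j$ if
\[ \|x-z_j\|^2<r_x^2+\rho_j^2. \]
The next lemma shows that only exposed points contribute to the leading term.

\begin{lemma}\label{l:prune}
Let $A\geq2$. Suppose that $\|z_j-c_j\|\leq(A-1)\rho_j$ and $\|z_j'-z_j\|\leq1/n$ for all $j\in[k']$, and that no point is exposed to a $z_j$ with $j$ small. Let $X$ be the set of points exposed to some $z_j$. Then there is a nonempty $J\subseteq[k']$ such that, however ties are broken,
\[ \ellt\big(P,\{z_j'\}_{j\in J}\big)\leq g(m)\sum_{x\in X}r_x+O(k^2A). \]
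\end{lemma}
\begin{proof}
By~\eqref{eq:rho}, $\|z_j'-c_j\|\leq A\rho_j$. Scan the indices in nondecreasing order of $\rho_i$, and add $i$ to $J$ unless some $j$ already in $J$ has $\|c_i-c_j\|\leq4A\rho_i$. Every $x\in P_i$ is then within distance $r_x+5A\rho_i$ of a new center.

Let $m_j'$ be the new size of cluster $j\in J$. We claim that $m_j'\geq m_j/2$. By~\eqref{eq:basic}, at least half of the points $x\in P_j$ have $r_x\leq2\rho_j$. Take such an $x$ and any other $i\in J$, and put $\bar\rho:=\max(\rho_i,\rho_j)$. Since $\|c_i-c_j\|>4A\bar\rho$,
\[ \|x-z_i'\|>(3A-2)\bar\rho\geq(A+2)\bar\rho\geq\|x-z_j'\|, \]
which proves the claim.

Let $j(x)$ be the index of the new cluster of $x$. The new loss is at most
\begin{equation}\label{eq:split}
\sum_{x\in P}r_x\,g(m'_{j(x)})+5A\sum_i\rho_i\sum_{x\in P_i}g(m'_{j(x)}).
\end{equation}
If $t\geq1$ points of $P_i$ go to cluster $j$, they contribute at most $\rho_i\,t\,g(t)=\rho(m_i)/\rho(t)\leq2$ to the double sum. So the second term of~\eqref{eq:split} is at most $10k^2A$.

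For the first term, let $x\in P_i$ and $j=j(x)$. If $x$ is exposed to $z_j$, then $x\in X$ and $j$ is large, so $g(m_j')\leq g(m)$. Otherwise, $\|x-z_j\|\leq r_x+6A\rho_i$ and $r_x\leq m_i\rho_i$ give
\[ \rho_j^2\leq12A\rho_ir_x+36A^2\rho_i^2\leq49A^2m_i\rho_i^2. \]
Thus $1/m_j\leq\rho_j\leq7A\log^2(m_i+1)/\sqrt{m_i}=O(Am_i^{-1/3})$, and so $m_i=O((Am_j')^3)$. Taking logarithms gives $g(m_j')=O(\log^2A)\,g(m_i)$. All such points together contribute $O(\log^2A)\cdot\opt=O(A)$.\qed
\end{proof}

\subsection{Small clusters}
\begin{lemma}\label{l:small}
Let $j$ be small. There is $Y_j\subseteq P$ of size at most $2D$ with the following property. Define $V_j$ and $\nu_j$ as in Algorithm~\ref{alg:lift}, and let $z_j:=\mathrm{proj}_{V_j}(c_j)+2\rho_j\nu_j$. Then $\|z_j-c_j\|\leq3\rho_j$, and with probability at least $1/2$ no point is exposed to $z_j$.
\end{lemma}
\begin{proof}
Drop the index $j$ from $q_j,c_j,\rho_j,Y_j,V_j,\nu_j,z_j$, and translate so that $q=0$. Then $\|c\|\leq\rho$ and $\rho\geq1/(2m)$.

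Start with $Y:=\{x\in P:r_x>L^2/D\}$, which has at most $D$ points by~\eqref{eq:basic}. Write $V=\mathrm{span}(Y)$ and $y:=c-\mathrm{proj}_V(c)$. While some $x\in P$ has $|\ip xy|>\rho\|x\|/\sqrt D$, add it to $Y$. Each addition lowers $\|y\|^2$ by at least $\ip xy^2/\|x\|^2>\rho^2/D$, so there are at most $D$ additions. At the end, $\|y\|\leq\rho$, $\|z-c\|\leq3\rho$ and $\|z\|\leq3\rho$.

Since $\dim V^\perp\geq D$, the standard bound on spherical caps gives $\Pr[|\ip x\nu|>t\|x\|]\leq2e^{-Dt^2/2}$. Hence, with probability at least $1-2ne^{-2L}\geq1/2$, every $x\in P$ has $|\ip x\nu|\leq2\|x\|\sqrt{L/D}$. Assume that this holds.

Both $y$ and $\nu$ are orthogonal to $V$, so
\begin{equation}\label{eq:lift}
\|x-z\|^2-\|x-c\|^2=4\rho^2-\|y\|^2-4\rho\ip x\nu+2\ip xy.
\end{equation}
As $\|x-c\|\geq r_x$, the point $x$ is not exposed if the right side is at least $\rho^2$. This is the case for $x\in Y$, where both inner products vanish. A point with $\|x-z\|\geq r_x+\rho$ is not exposed either. Every remaining point satisfies
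\[ \|x\|\leq r_x+4\rho\leq L^2/D+4\rho\leq(2mL^2/D+4)\rho. \]
For such a point, the last two terms of~\eqref{eq:lift} have total absolute value at most
\[ 10\rho\|x\|\sqrt{L/D}\leq\rho^2\left(\frac{20mL^{5/2}}{D^{3/2}}+40\sqrt{\frac LD}\right)\leq2\rho^2, \]
by the choice of $D$. So the right side of~\eqref{eq:lift} is again at least $\rho^2$.\qed
\end{proof}

\subsection{Large clusters}
\begin{lemma}\label{l:dir}
Algorithm~\ref{alg:dir} runs in polynomial time. Fix $B>0$ and at most $k$ vectors $y_j$ of norm at most $1$. With probability at least $1/2$, the indices $x$ for which $B|\ip{a_x}v|<|\ip{a_x}{y_j}|$ for some $j$ have total weight at most $(16k/B)\sum_xw_x$.
\end{lemma}
\begin{proof}
Zero vectors never satisfy the strict inequality, so we may work with the normalized input. Let $T:=\tr(S)$ and $\Psi:=\sum_xw_x\ln(a_x^TSa_x)$. Initially $T=1$ and $\Psi=-\ln d'$, and at all times $\Psi\leq\ln T$.

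An update multiplies $a_x^TSa_x$ by $1+t_x$, where $t_x=\ip{a_x}y^2/(d'a_x^TSa_x)\in[0,1]$ and $\sum_xw_xt_x>3/(d'T)$. Since $\ln(1+t)\geq2t/3$ on $[0,1]$, the update raises $\Psi$ by at least $2/(d'T)$, while it raises $\ln T$ by at most $1/(d'T)$. Therefore $2\ln T-\ln d'\leq\Psi\leq\ln T$, so $T\leq d'$. Each update adds $1/d'$ to $T$, so there are at most $(d')^2$ updates.

On leaving the loop, $\lambda_{\max}(M)\leq4$. The variable $\ip{a_x}G$ is normal with variance $\sigma_x^2:=a_x^TSa_x/T$, so $\Pr[|\ip{a_x}G|<t]\leq t/\sigma_x$. For each $j$, the expected weight of the indices with $B|\ip{a_x}G|<2|\ip{a_x}{y_j}|$ is thus at most
\[ \frac2B\sum_xw_x\frac{|\ip{a_x}{y_j}|}{\sigma_x}\leq\frac2B\sqrt{y_j^TMy_j}\leq\frac4B, \]
by Cauchy--Schwarz. By Markov's inequality, the sum of these weights over $j$ is at most $16k/B$ with probability at least $3/4$. Also, $\mathbb E\|G\|^2=1$, so $\|G\|\leq2$ with probability at least $3/4$. The two events together imply the claim.\qed
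\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}
\begin{proof}
If $d<3D+k$, use Lemma~\ref{l:low}. Otherwise, consider the iteration of Algorithm~\ref{alg:lift} that uses the values $k',m_j,q_j$ fixed above and the sets $Y_j$ of Lemma~\ref{l:small}. For small $j$, take $z_j$ from that lemma.

For large $j$, write $c_j=\mathrm{proj}_U(c_j)+\rho_jy_j$. Since $q_j\in U$, we have $\|y_j\|\leq1$. Put $B:=2R\geq2$ and
\[ z_j:=\mathrm{proj}_U(c_j)+\tau B\rho_jv, \]
where the sign $\tau\in\{\pm1\}$ is the same for all large $j$ and is chosen below. For every $x\in P$,
\begin{equation}\label{eq:large}
\|x-z_j\|^2-\|x-c_j\|^2=\rho_j^2\big(B^2-\|y_j\|^2\big)+2\rho_j\big(\ip{a_x}{y_j}-\tau B\ip{a_x}v\big).
\end{equation}
Call $x$ \emph{good} if $B|\ip{a_x}v|\geq|\ip{a_x}{y_j}|$ for all large $j$. By~\eqref{eq:large}, a good point with $\tau\ip{a_x}v\leq0$ is exposed to no $z_j$ with $j$ large. Choose $\tau$ so that the sum of $r_x$ over the points with $\tau\ip{a_x}v>0$ is at most $W/2$.

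For $x\in P_i$, the triangle inequality gives $r_x\leq w_x\leq r_x+2\rho_i$. Hence $\sum_xw_x\leq W+2\sum_im_i\rho_i\leq3kL^2$. The random directions are independent, so the events of Lemmas~\ref{l:small} and~\ref{l:dir} all occur with probability at least $2^{-k-1}$. In that case no point is exposed to a $z_j$ with $j$ small, and
\[ \sum_{x\in X}r_x\leq\frac W2+\frac{48k^2L^2}B. \]
Each $Z_j$ contains a point within $1/n$ of $z_j$, and $\|z_j-c_j\|\leq(B+1)\rho_j$ for all $j$. Apply Lemma~\ref{l:prune} with $A=B+2$. Since $g(m)L^2=R^2$ and $\opt\geq1/2$, the algorithm evaluates a solution of loss at most
\[ \frac{R^2}2\,\opt+\frac{48k^2R^2}B+O(k^2B)=\left(\frac{R^2}2+O(k^2R)\right)\opt. \]
Repeating the algorithm $2^{k+3}$ times raises the success probability above $9/10$.

\textbf{Running time.}
There are $n^{O(kD)}$ iterations, and each evaluates $n^{O(k(D+k))}$ solutions. Lemma~\ref{l:low} also takes time $n^{O(k(D+k))}$ when it is used. The total is $2^{O_k(m^{2/3}\log^3n)}$.\qed
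\end{proof}

\section{Anchored point sets}\label{sec:anchor}
Both reductions build point sets of the following form, with parameters $n,m,s,\Delta$ that satisfy $s\leq m=o(n)$ and $1/n\leq\Delta=o(1)$. Asymptotic notation refers to the number of clauses $N\to\infty$. The space is $\REAL^r\times\REAL^u$, where $r\in\{1,2\}$ and $r<k$. From now on, $z'$ and $z''$ denote the two components of a vector $z$.

There are $k$ \emph{anchors}. The \emph{light} anchor is the origin. The \emph{heavy} anchors are $h_i:=(2\Delta e_i,0)$ for $i\in[r]$, and the distant points $(10je_1,0)$ for $1\leq j\leq k-r-1$. The set $P$ consists of $s$ \emph{test points} of norm at most $3$, $m$ copies of the light anchor, and $n-m-s$ copies of the heavy anchors, divided as evenly as possible. Each heavy anchor thus has at least $n/(2k)$ copies. To make the points distinct, we add to the first coordinate of each a suitable multiple of $n^{-4}$ in $[0,n^{-3}]$.

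\begin{lemma}\label{l:anchor}
Suppose that a solution has total distance at most $W$, where $W\geq1$ and $W/m=o(\Delta)$. Then it has exactly one center for each anchor. If the anchor has $t$ copies, this center is within $2W/t$ of it, and its cluster contains all these copies.
\end{lemma}
\begin{proof}
The distance from such an anchor to the nearest center is at most $W/t+n^{-3}\leq2W/t=o(\Delta)$. Distinct anchors are at least $2\Delta$ apart. So these $k$ centers are distinct, there are no others, and each copy is nearest to the center of its own anchor.\qed
\end{proof}

In such a solution, denote the light center by $z$ and the center of $h_i$ by $h_i+\delta_i$. The distant centers receive no test points, and the light cluster has between $m$ and $m+s$ points. For $i\in[r]$, define
\begin{align}
F_i(x)&:=\tfrac12\big(\|x-z\|^2-\|x-h_i-\delta_i\|^2\big)\notag\\
&\phantom{:}=2\Delta(x_i-\Delta)-\ip xz+\ip{x-h_i}{\delta_i}+\tfrac12\big(\|z\|^2-\|\delta_i\|^2\big).\label{eq:F}
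\end{align}
We always evaluate $F_i$ at the unperturbed position of a test point. This function is affine, with gradient of norm at most $1$. Therefore a test point joins a heavy cluster if $\max_iF_i(x)>n^{-3}$, and only if $\max_iF_i(x)\geq-n^{-3}$.

\section{Lower bound for two centers}\label{sec:two}
\subsection{Noisy linear equations}
A \emph{projection game} is a bipartite graph with a partial map $\pi_e:\Sigma\to\Sigma$ on each edge $e=(v,w)$. A labeling of the vertices by $\Sigma$ satisfies $e$ if $\pi_e$ maps the label of $v$ to the label of $w$.

\begin{theorem}[Moshkovitz and Raz~\cite{MR}]\label{th:MR}
For every constant $\delta>0$, a 3SAT formula with $N$ clauses can be mapped in polynomial time to a projection game with $N^{1+o(1)}$ edges and an alphabet of constant size. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\delta$ fraction of them.
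\end{theorem}

The next lemma combines the encoding of~\cite{ABSS} with random linear combinations, in the spirit of~\cite{FGKP,GR}. We prove it because we need almost-linear size and constant tolerance together.

\begin{lemma}\label{l:lin}
For every $\eps\in(0,1)$ there are $\mu>0$ and a polynomial-time reduction from 3SAT to systems of $s$ rational equations $\ip{a_j}y=b_j$ in $u\leq s$ variables. Here $N\leq s\leq N^{1+o(1)}$, $1\leq\|a_j\|\leq1+\eps$, $|b_j|=O(1)$, and:
\begin{enumerate}
\item[(i)] If the formula is satisfiable, some $y\in\{0,1\}^u$ satisfies at least $(1-\eps)s$ equations.
\item[(ii)] Otherwise, every $y\in\REAL^u$ has $|\ip{a_j}y-b_j|\leq\mu$ for at most $\eps s$ indices $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q:=\lceil3/\eps\rceil$ and apply Theorem~\ref{th:MR} with $\delta=Q^{-3}$. Introduce a variable $y_{v,\sigma}$ for each non-isolated vertex $v$ and label $\sigma$. Pick a uniform edge $e=(v,w)$ and form the equation
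\begin{equation}\label{eq:test}
\kappa_0\Big(\sum_{\tau}y_{w,\tau}-1\Big)+\sum_\tau\kappa_\tau\Big(y_{w,\tau}-\sum_{\sigma:\pi_e(\sigma)=\tau}y_{v,\sigma}\Big)+\sum_\sigma\lambda_\sigma y_{v,\sigma}=0.
\end{equation}
The multipliers are independent. Each $\kappa$ is uniform in $[Q]$, and each $\lambda_\sigma$ is zero with probability $1-1/Q$ and uniform in $[Q]$ otherwise. List the outcomes with multiplicities proportional to their probabilities; this gives a constant number of equations per edge. Repeat the list if necessary so that $s\geq\max(u,N)$.

The indicator vector of a satisfying labeling makes all the parenthesized expressions vanish. It satisfies~\eqref{eq:test} with probability $1-1/Q$, which proves (i).

For (ii), fix $y$, and put $\eta:=1/(8|\Sigma|^2)$ and $\Lambda_v:=\{\sigma:|y_{v,\sigma}|>\eta\}$. Call $e=(v,w)$ \emph{consistent} if $|\Lambda_v|\leq Q^2$ and all its parenthesized expressions have absolute value at most $\eta$. If a number of absolute value greater than $\eta$ has a uniform multiplier in $[Q]$, then, given the other multipliers, at most one of the $Q$ values puts the left side of~\eqref{eq:test} in $[-\eta/2,\eta/2]$. For an inconsistent edge, the left side therefore lies in this interval with probability at most $1/Q+(1-1/Q)^{Q^2}\leq2/Q$.

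Now label each right vertex $w$ by a $\tau$ maximizing $y_{w,\tau}$, and each left vertex $v$ by a uniform element of $\Lambda_v$ (arbitrarily if $\Lambda_v$ is empty). On a consistent edge,
\[ \sum_{\sigma:\pi_e(\sigma)=\tau}y_{v,\sigma}\geq\frac{1-\eta}{|\Sigma|}-\eta>|\Sigma|\eta. \]
So $\Lambda_v$ contains a preimage of $\tau$, and the edge is satisfied with probability at least $Q^{-2}$. Hence at most a $Q^2\delta=1/Q$ fraction of the edges are consistent. In total, at most a $3/Q\leq\eps$ fraction of the equations hold within $\eta/2$.

Finally, each equation has a bounded number of nonzero coefficients, all of them bounded integers, and the coefficients of the $y_{w,\tau}$ are positive. Multiply it by one of finitely many positive rationals so that $1\leq\|a_j\|\leq1+\eps$, and let $\mu$ be $\eta/2$ times the least of these rationals.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:two}}
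\begin{proof}
Choose a rational $\gamma'\in(\gamma,2/3)$ such that $\Gamma:=4/(9\gamma'^2)>1$ satisfies $(\Gamma+1)/2>\alpha$. Take the system of Lemma~\ref{l:lin} for a small constant $\eps$, and build an anchored set with $r=1$ and
\[ n:=\lceil s^{1/\gamma'}\rceil,\qquad m:=\lceil s^{3/2}\rceil\lceil\log s\rceil^3,\qquad\Delta:=\frac1{\lceil\sqrt s\rceil\lceil\log s\rceil^2}. \]
Each equation gives two test points, so there are $2s$ of them:
\[ x_{j,\tau}:=\big(\Delta(1+\tau b_j/2+\mu/4),\ \tau a_j\big),\qquad j\in[s],\ \tau\in\{\pm1\}. \]

Consider a solution with one center within $o(\Delta)$ of each anchor. A heavy cluster has weight $(1+o(1))g(n)$, and the light cluster has weight $(\Gamma+o(1))g(n)$. The point $x_{j,\tau}$ is at distance $\|a_j\|+o(1)$ from its center. With $y:=(z''-\delta_1'')/\Delta^2$, Equation~\eqref{eq:F} gives, uniformly in $j$,
\begin{equation}\label{eq:F2}
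F_1(x_{j,\tau})/\Delta^2=\mu/2+\tau\big(b_j-\ip{a_j}y\big)+o(1).
\end{equation}
Note also that $n^{-3}=o(\Delta^2)$.

\textbf{Satisfiable formulas.}
Put the heavy centers on their anchors and let $z:=(0,\Delta^2y)$, with $y$ from Lemma~\ref{l:lin}(i). Then $\|z\|\leq\Delta^2\sqrt s=o(\Delta)$. The copies of the anchors have total distance at most $m\Delta^2\sqrt s+n^{-2}=o(s)$. By~\eqref{eq:F2}, both test points of every satisfied equation join the heavy cluster. Hence
\begin{equation}\label{eq:yes}
\opt\leq2s\,g(n)\big((1+\eps)(1+\eps\Gamma)+o(1)\big).
\end{equation}

\textbf{Unsatisfiable formulas.}
We claim that every solution has loss at least
\begin{equation}\label{eq:no}
2s\,g(n)\Big(1+\tfrac12(1-\eps)(\Gamma-1)-o(1)\Big).
\end{equation}
We may assume that its loss is at most $2s\Gamma g(n)$, so its total distance is at most $2s\Gamma$. Since $s/m=o(\Delta)$, Lemma~\ref{l:anchor} applies and~\eqref{eq:F2} holds. If both $x_{j,1}$ and $x_{j,-1}$ join the heavy cluster, then $|b_j-\ip{a_j}y|\leq\mu/2+o(1)\leq\mu$. By Lemma~\ref{l:lin}(ii), at least $(1-\eps)s$ of the $2s$ test points therefore join the light cluster. This proves~\eqref{eq:no}.

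For small enough $\eps$ and large $N$, the ratio of~\eqref{eq:no} to~\eqref{eq:yes} exceeds $\alpha$ by a positive constant. So the loss of an $\alpha$-approximation decides the formula.

\textbf{Running time.}
The reduction takes polynomial time. As $\gamma$ can be arbitrarily small, this proves NP-hardness for every constant factor. Moreover, $n^\gamma\leq N^{\gamma/\gamma'+o(1)}=o(N)$, so an algorithm with running time $2^{O(n^\gamma)}$ would refute ETH.\qed
\end{proof}

\section{Lower bound for three centers}\label{sec:three}
In the previous reduction, even a satisfiable formula may leave an $\eps$ fraction of the test points in the light cluster, which limits the gap to a constant. With a second nearby heavy center, a test point can express a disjunction, and all test points can avoid the light cluster.

\subsection{Set splitting and four-wise independence}
\begin{theorem}[H\aa stad~\cite{Has}]\label{th:Has}
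There is a polynomial-time reduction from 3SAT to $4$-uniform hypergraphs, with repeated edges allowed, such that the following holds. If the formula is satisfiable, some $2$-coloring of the vertices has no monochromatic edge. Otherwise, every $2$-coloring leaves at least a tenth of the edges monochromatic.
\end{theorem}

Let the hypergraph have $t$ edges and vertex set $[u]$. By adding isolated vertices, assume that $u\geq N$, that $u$ is a perfect square, and that vertex $u$ is isolated. Let $f_1,\dots,f_u$ be the standard basis of $\REAL^u$.

By~\cite{ABI}, one can construct in polynomial time a multiset $\mathcal A\subseteq\{\pm1/\sqrt u\}^u$ such that the coordinates of a uniform $a\in\mathcal A$ are unbiased and four-wise independent. By adding negatives and repeating, assume $\mathcal A=-\mathcal A$ and $|\mathcal A|\geq u$. For every $y$ we have $\mathbb E\ip ay^2=\|y\|^2/u$ and $\mathbb E\ip ay^4\leq3\|y\|^4/u^2$. The Paley--Zygmund inequality and symmetry give
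\begin{equation}\label{eq:PZ}
\Pr_{a\in\mathcal A}\left[\ip ay\geq\frac{\|y\|}{2\sqrt u}\right]\geq\frac3{32}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:three}}
\begin{proof}
Let $\Pi:=\{(1,0),(1,-2),(0,1),(-2,1)\}$. Its convex hull is given by $p_1\leq1$, $p_2\leq1$ and $|p_1+p_2|\leq1$, so it contains the disc of radius $1/2$ about the origin. A \emph{test} is a triple $(p,a,b)\in\REAL^2\times\REAL^u\times\REAL$. We use $13$ families of tests.
\begin{enumerate}
\item[(i)] For each $p\in\Pi$, the family of all $(p,a,7\sqrt u)$ with $a\in\mathcal A$.
\item[(ii)] For each $p\in\Pi$ and each sign, the family containing only $(p,\pm f_u,1/100)$.
\item[(iii)] One family with six tests for each edge $E$: the \emph{vertex tests} $((1,1),f_v,-5)$ for $v\in E$, and the \emph{edge tests} $(e_i,-\sum_{v\in E}f_v,19)$ for $i=1,2$.
\end{enumerate}
Repeat the tests within each family equally often, so that each family has size $6t|\mathcal A|$. The total is $s:=78t|\mathcal A|$, and $N\leq u\leq s\leq N^{b_0}$ for an absolute constant $b_0$.

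Let $R$ be an integer with $20\leq R\leq s$, to be fixed later. Build an anchored set with $r=2$, $n:=s^R$, $m:=s^8$ and $\Delta:=s^{-4}$, in which the test $(p,a,b)$ gives the test point
\[ x=\Big(\Delta p+\frac b{2\Delta n}(1,1),\ a\Big). \]
Then $\|x'\|=O(\Delta)$, $1\leq\|a\|\leq2$, and $2\Delta(x_i-\Delta)=2\Delta^2(p_i-1)+b/n$.

Suppose for the moment that
\begin{equation}\label{eq:pinned}
\|z\|=O(s^7/n)\qquad\text{and}\qquad\|\delta_1\|,\|\delta_2\|=O(s^3/n).
\end{equation}
With $T:=n\Delta z'$ and $U_i:=n(\delta_i''-z'')$, Equation~\eqref{eq:F} becomes
\begin{equation}\label{eq:F3}
nF_i(x)=2n\Delta^2(p_i-1)+b-\ip pT+\ip a{U_i}+o(1).
\end{equation}
Indeed, the omitted terms are $O(|b|\,\|z\|/\Delta)=O(s^{12}/n)$, $O(n\Delta\|\delta_i\|)=O(1/s)$, and $O(n\|z\|^2+n\|\delta_i\|^2)=O(s^{14}/n)$.

\textbf{Satisfiable formulas.}
Let $\chi_1,\chi_2\in\{0,1\}^u$ be the indicator vectors of the classes of a coloring of $[u-1]$ with no monochromatic edge. Take $z=0$ and $\delta_i=(0,6\chi_i/n)$, and put the distant centers on their anchors. Then~\eqref{eq:F3} holds with $T=0$ and $U_i=6\chi_i$.

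Every test has an index $i$ with $p_i=1$ and $b+6\ip a{\chi_i}\geq1/100$. This quantity is at least $7\sqrt u-6\sqrt u$ for type (i), and equals $1/100$ for type (ii). It equals $6-5$ for a vertex test when $i$ is the color of the vertex, and it is at least $19-18$ for an edge test. So all test points join heavy clusters. They have total distance at most $3s$. The heavy copies have total distance at most $6\sqrt u+n^{-2}$, and the light copies at most $n^{-2}$. For large $N$, it follows that
\begin{equation}\label{eq:yes3}
\opt\leq\frac{10s}{\log^2n}=\frac{10s}{R^2\log^2s}.
\end{equation}

\textbf{Unsatisfiable formulas.}
Consider a solution of loss at most $s/\log^2s$. Its total distance is at most $s(R+1)^2\leq4s^3$. Lemma~\ref{l:anchor} gives $\|z\|=O(s^{-5})=o(\Delta)$ and $\|\delta_i\|=O(s^3/n)$. Say that a test \emph{passes} if at least one of its repetitions joins a heavy cluster. Suppose, for a contradiction, that fewer than $s/1300$ test points join the light cluster. Then more than $99\%$ of the tests in each family pass.

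We first use the tests of type (i) to bound $z$. Choose $p\in\Pi$ with $\ip p{z'}\geq\|z'\|/2$. By~\eqref{eq:PZ}, some passing test $(p,a,7\sqrt u)$ has $\ip a{z''}\geq\|z''\|/(2\sqrt u)\geq\Delta\|z''\|/2$. Its test point satisfies $\ip xz\geq\Delta\|z\|/2-O(s/n)$. Since the test passes and $p_1,p_2\leq1$, Equation~\eqref{eq:F} also gives $\ip xz\leq\|z\|^2/2+O(s^3/n)$. Thus $\|z\|(\Delta-\|z\|)=O(s^3/n)$. As $\|z\|=o(\Delta)$, we obtain $\|z\|=O(s^7/n)$. So~\eqref{eq:pinned} and~\eqref{eq:F3} hold.

Now $|b|$, $\|T\|$ and $\|U_i\|$ are $O(s^7)$, whereas $n\Delta^2\geq s^{12}$. Hence the right side of~\eqref{eq:F3} tends to $-\infty$ when $p_i\neq1$. Every passing test therefore satisfies
\begin{equation}\label{eq:pass}
b-\ip pT+\ip a{U_i}\geq-o(1)\qquad\text{for some $i$ with }p_i=1.
\end{equation}

Next, all tests of type (ii) pass, and each $p\in\Pi$ has exactly one coordinate equal to $1$. Averaging~\eqref{eq:pass} over $a=\pm f_u$ gives $\ip pT\leq0.02$ for all $p\in\Pi$. The points $(1,0)$ and $(0,1)$ give $T_1,T_2\leq0.02$. Adding the other two inequalities gives $T_1+T_2\geq-0.04$, and so $T_1,T_2\geq-0.06$.

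Finally, color each vertex $v$ by an index $i$ that maximizes $\ip{f_v}{U_i}$. Suppose that all six tests of an edge $E$ pass and that all its vertices have color $i$. By~\eqref{eq:pass}, the vertex tests give $\ip{f_v}{U_i}\geq4.95$ for each $v\in E$. The $i$th edge test gives $\sum_{v\in E}\ip{f_v}{U_i}\leq19.1$. These bounds are incompatible, since $4\cdot4.95=19.8$. So every monochromatic edge has a test that does not pass, and there are fewer than $6t/100$ such edges. This contradicts Theorem~\ref{th:Has}.

Hence at least $s/1300$ test points join the light cluster, each at distance at least $1/2$ from its center. We conclude that
\begin{equation}\label{eq:no3}
\opt\geq\min\left\{\frac s{\log^2s},\ \frac{s\,g(s^8+s)}{2600}\right\}=\Omega\!\left(\frac s{\log^2s}\right).
\end{equation}
The ratio of~\eqref{eq:no3} to~\eqref{eq:yes3} is at least $c_1R^2$ for an absolute constant $c_1>0$.

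\textbf{Running time.}
Take $R:=\lceil N^{1/(2\beta)}\rceil$, which lies in $[20,s]$ for large $N$. Then $\log n=R\log s$ and $\log\log n\geq\log R\geq\log s/(2\beta b_0)$, so
\[ \left(\frac{\log n}{\beta\log\log n}\right)^2\leq4b_0^2R^2. \]
With $c_0:=c_1/(8b_0^2)$, the approximation factor in the theorem is at most half of the gap, and so it decides the formula. The construction takes time $n^{O(1)}$, and $\log^\beta n=N^{1/2+o(1)}$. An algorithm with running time $2^{O(\log^\beta n)}$ would therefore refute ETH.\qed
\end{proof}
\end{document}
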